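\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}

\begin{document}
\title{An elementary proof of the limit theorem for identifying shifts between two regression curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article revisits the asymptotic normality of the $L^2$-statistic of Dette, Dhar and Wu, which tests whether two convex regression curves are shifts of one another. We give a self-contained proof for locally stationary errors with four moments, unequal sample sizes and local alternatives. The chain rule linearizes the estimator, and a single bound on cumulants yields the normal limit. Neither a strong Gaussian approximation nor a limit theorem for quadratic forms is needed. The proof covers all bandwidths admitted by the original theorem. It also shows that the bias and variance printed there are incorrect, so the theorem is established with corrected constants.
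\end{abstract}

\section{Introduction}\label{sec1}

Data from two groups often follow the same regression curve up to a translation. To formalize this, let
\begin{equation}\label{model}
Y_{i,s}=m_s(i/n_s)+e_{i,s},\qquad i=1,\dots,n_s,\quad s=1,2,
\end{equation}
and consider the hypothesis
\begin{equation}\label{null}
H_0:\ m_1(x)=m_2(x+c)+d\ \text{ on }(0,1-c),\ \text{ for some }c\in(0,1),\ d\in\mathbb R .
\end{equation}
Problems of this type have a long history [see \citet{HM} for early and \citet{CD} for more recent work]. For strictly convex curves, \citet{DDW}, henceforth DDW, noticed that the unknown constants can be eliminated, since under $H_0$ the functions $f_s=((m_s')^{-1})'$ agree. They estimate $f_s$ by the method of \citet{DNP}. Their main result, Theorem 3.2, states that the integrated squared difference of the two estimates is asymptotically normal under $H_0$ and under local alternatives.

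The proof in DDW uses the strong Gaussian approximation of \citet{WZ} and remainder estimates from \citet{DW}. These reduce the statistic to a Gaussian quadratic form, which is split into three parts and treated with the theorem of \citet{dJ} and arguments of \citet{Z}. For quantile curves, \citet{DhW} likewise combine a Gaussian approximation with de Jong's theorem. We are not aware of a proof along other lines.

Our first contribution is a proof that needs none of these results. It rests on two observations. If $k$ is a bounded density on $[-h,h]$ and a Lipschitz function $y$ passes from below $t-h$ to above $t+h$, then
\begin{equation}\label{idea}
\int k(y(x)-t)\,y'(x)\,dx=1,
\end{equation}
whether or not $y$ is monotone. The estimate of $f_s(t)$ is essentially this integral without the factor $y'$. Splitting $y'$ into signal and noise therefore gives its stochastic error in closed form. Secondly, this error depends on only a short stretch of the data. The statistic is thus an integral of a locally dependent process, and its higher cumulants are small for that reason alone.

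The ingredients are classical. Identity \eqref{idea} is the signed form of the counting formula of \citet{Kac}, and the cumulant bound is the dependency graph argument of \citet{J}. Local dependence of the integrand has been used for other norms of kernel estimates [see \citet{GMZ}], and approximation by finitely dependent variables is standard for our error model [see \citet{LW}]. We prove what we need of each. The only limit theorem we use to obtain normality is the method of moments.

Our second contribution is a correction. As printed, Theorem 3.2 of DDW is false: its variance lacks a cross term between the samples, and its bias is off by a diverging amount. We prove the theorem for the same statistic, normalization and local alternatives, under weaker bandwidth conditions, with the correct constants. The analogous cross term for quantile curves already appears in Theorem 3.1 of \citet{DhW}. All comments on DDW refer to the arXiv version of August 2019; we have not compared it with the journal version.

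Section \ref{sec2} recalls the statistic. Section \ref{sec3} states the assumptions and the theorem and compares them with those of DDW. The proofs follow in Section \ref{sec4}.

\section{Methodology}\label{sec2}

Write $F_s=(m_s')^{-1}$ and $f_s=F_s'$. For a fixed $\eta>0$ put
\[
c=F_2(m_1'(0)),\qquad a_0=m_1'(0),\qquad a_1=m_1'(1-c),\qquad w=\mathbf 1_{[a_0+\eta,\,a_1-\eta]} .
\]
Under $H_0$ the number $c$ is the shift in \eqref{null}, and $f_1=f_2$ on $[a_0,a_1]$.

For $x\in[b_s,1-b_s]$ let $\hat m_s'(x)$ be the slope of the local linear fit to sample $s$ with kernel $K$ and bandwidth $b_s$. Outside this interval, $\hat m_s'$ takes its value at the nearer endpoint. Given a kernel $K_d$, bandwidths $h_s$ and an integer $N$, set
\[
\hat f_s(t)=\frac1{Nh_s}\sum_{i=1}^NK_d\Big(\frac{\hat m_s'(i/N)-t}{h_s}\Big),\qquad
\hat F_2(y)=\int_{m_2'(0)}^y\hat f_2(t)\,dt .
\]
(The proof is unchanged if the lower limit is $\hat m_2'(0)$.) The shift is estimated by
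\begin{equation}\label{chat}
\tilde c=\hat F_2(\hat m_1'(0)),\qquad
\hat c=\frac1{1-\tilde c}\int_0^{1-\tilde c}\big\{\hat F_2(\hat m_1'(u))-u\big\}\,du .
\end{equation}
With $\hat a_0=\hat m_1'(0)$, $\hat a_1=\hat m_1'(1-\hat c)$ and $\hat w=\mathbf 1_{[\hat a_0+\eta,\,\hat a_1-\eta]}$, the statistic of DDW is
\[
T_{n_1,n_2}=\int\big(\hat f_1(t)-\hat f_2(t)\big)^2\hat w(t)\,dt .
\]

\section{Asymptotic properties}\label{sec3}

We abbreviate $n=n_1$, $b=b_1$, $h=h_1$, and write $\|X\|_p=(\E|X|^p)^{1/p}$. The regression functions and the filters $G_s$ below may depend on $n$. The letter $C$ denotes positive constants that do not.

\subsection{Locally stationary errors and basic assumptions}

Let $(\zeta_i)_{i\in\mathbb Z}$ be i.i.d.\ random vectors and $\FF_i=(\dots,\zeta_{i-1},\zeta_i)$. Let $\FF_i^*$ be $\FF_i$ with $\zeta_0$ replaced by an independent copy. The errors are locally stationary in the sense of \citet{ZW}.

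\begin{assumption}\label{A1}
We have $e_{i,s}=G_s(i/n_s,\FF_i)$, and the following hold for $u,v\in[0,1]$.
\begin{itemize}
\item[(a)] $\E G_s(u,\FF_0)=0$ and $\|G_s(u,\FF_0)\|_4\le C$.
\item[(b)] $\|G_s(u,\FF_0)-G_s(v,\FF_0)\|_4\le C|u-v|$.
\item[(c)] $\|G_s(u,\FF_j)-G_s(u,\FF_j^*)\|_4\le C\chi^j$ for $j\ge0$ and a fixed $\chi\in(0,1)$.
\item[(d)] The long-run covariances $\Lambda_{ss'}(u,v)=\sum_{j\in\mathbb Z}\E[G_s(u,\FF_0)G_{s'}(v,\FF_j)]$ satisfy $\Lambda_{12}(i/n_1,i/n_2)=0$ for $i\le\min(n_1,n_2)$. We write $\sigma_s^2(u)=\Lambda_{ss}(u,u)$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
The kernels $K$ and $K_d$ are even Lipschitz functions on $\mathbb R$ that vanish outside $[-1,1]$, integrate to one, and have derivatives of bounded variation. Moreover, $K_d\ge0$ and $\int v^2K(v)\,dv\ne0$.
\end{assumption}

\begin{assumption}\label{A3}
On $[0,1]$ we have $|m_s|\le C$ and $1/C\le m_s''\le C$, and $m_s''$ is Lipschitz with constant $C$. Moreover, $1/C\le c<1$ and $a_1-a_0\ge2\eta+1/C$.
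\end{assumption}

\begin{assumption}\label{A4}
We have $n_2\asymp n$, $b_2\asymp b$ and $h_2\asymp h$. With $\delta=(nb^3)^{-1/2}$ and $\ell=\max(b,h)$,
\[
\frac{\delta\log n}{\min(h,b^{1/2})}\to0,\qquad nb^{5/2}h^2\ell\to\infty,\qquad nb^{13/2}\to0,\qquad nb^4\Big(h+\frac1{Nh}\Big)^2\to0 .
\]
\end{assumption}

\begin{remark}\label{rem1}
These conditions follow from those of DDW, read as follows.

(1) Their Assumption 3.1(b) omits the factor $|u-v|$, which makes it vacuous, and their long-run variance is summed over nonnegative lags only. We use the standard forms, as \citet{DhW} do. DDW write both errors on a common time scale. This is covered by rescaling the first argument of $G_s$, and (d) is then their diagonality condition.

(2) DDW assume that $K''$ exists, and their proof also uses $K_d''$. We take these derivatives to be bounded. Assumption \ref{A2} is then weaker, and it admits the Epanechnikov kernel. Positivity of $m_s''$ is implicit in DDW, because $f_s=1/(m_s''\circ F_s)$.

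(3) Their Assumption 3.4, stated for a single $h$, includes the requirements $\delta\log n=o(h)$, $\delta\log n=o(b^{1/2})$ and $nb^4\{b+\delta^3/h^3+h+1/(Nh)\}^2\to0$. The last of these gives
\begin{equation}\label{theirs}
nb^6\to0\qquad\text{and}\qquad nb^{5/2}h^3\to\infty .
\end{equation}
Hence their bandwidth conditions imply ours.
\end{remark}

\subsection{Weak convergence of the test statistic}

Let $K^\circ(x)=xK(x)/\int v^2K(v)\,dv$, $\phi=(K^\circ)'$ and $R=\phi*\phi$. Since $\phi$ is even and of bounded variation, $R(y)=\int\phi(x)\phi(x+y)\,dx$ is Lipschitz, and it vanishes outside $[-2,2]$. Define
\[
\Gamma_n(t,z)=\sum_{s=1}^2\frac{nb^5}{n_sb_s^5}\,\sigma_s^2(F_s(t))\,f_s(t)^4\int R\Big(f_s(t)\frac{bz+h_sv}{b_s}\Big)(K_d*K_d)(v)\,dv .
\]

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\rho_n=(nb^{9/2})^{-1/2}$. Consider local alternatives
\begin{equation}\label{alt}
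f_1(t)-f_2(t)=\rho_ng(t)+o(\rho_n),\qquad f_1(t)-f_2(t)\to0,
\end{equation}
where $g$ is bounded and both relations hold uniformly over the $t\in[a_0,a_1]$ at which $f_2$ is defined. Put
\[
B_n(g)=b^{-1/2}\int\Gamma_n(t,0)w(t)\,dt+\int g^2(t)w(t)\,dt,\qquad
V_n=2\iint\Gamma_n(t,z)^2w(t)\,dz\,dt .
\]
Then $V_n=O(\min(1,b/h))$, and along every subsequence on which $V_n\to V$,
\begin{equation}\label{clt}
nb^{9/2}\,T_{n_1,n_2}-B_n(g)\Rightarrow\mathcal N(0,V).
\end{equation}
\end{theorem}

The second relation in \eqref{alt} only says that the alternatives are local. It is automatic under $H_0$ and whenever $\rho_n\to0$. For small $h$ the constants can be written in the form used by DDW.

\begin{corol}\label{cor}
Let the assumptions of Theorem \ref{main} hold.
\begin{itemize}
\item[(i)] If $h=o(b)$, $n_2/n_1\to c_2$ and $b_1/b_2\to r_2$, then $V_n-V_T\to0$, where
\[
V_T=2\int_0^{1-c}\!\!\int_{\mathbb R}\Big\{\sigma_1^2(u)R(z)+\frac{r_2^5}{c_2}\,\sigma_2^2(u+c)R(r_2z)\Big\}^2dz\,\frac{w(m_1'(u))}{m_1''(u)^6}\,du .
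\]
In particular, if $m_1$, $c$, $\sigma_1^2$ and $\sigma_2^2$ do not depend on $n$, then \eqref{clt} holds along the whole sequence with $V=V_T$.
\item[(ii)] Let $\lambda_n=b^{-1/2}\min(1,h^2/b^2)$ and
\[
B_n^*(g)=\frac{R(0)}{\sqrt b}\sum_{s=1}^2\frac{nb^5}{n_sb_s^5}\int_0^1\frac{\sigma_s^2(u)\,w(m_s'(u))}{m_s''(u)^3}\,du+\int g^2(t)w(t)\,dt .
\]
If $K'$ is Lipschitz, then $0\le B_n^*(g)-B_n(g)\le C\lambda_n$, so $B_n^*(g)$ may be used in \eqref{clt} when $h=o(b^{5/4})$. For any $K$, if $\sigma_s^2\ge1/C$, then $B_n^*(g)-B_n(g)\ge\lambda_n/C$.
\end{itemize}
\end{corol}

For example, $b=n^{-0.16}$, $h=n^{-0.21}$ and $N=n$ satisfy both Assumption \ref{A4} and $h=o(b^{5/4})$.

\begin{remark}\label{rem2}
The changes to the constants of DDW cannot be avoided. In comparing the formulas, note that $(\int vK_d'(v)\,dv)^2=1$.

(1) Their variance consists of the two pure squares in $V_T$, with $c_2$ in place of $1/c_2$. The cross term is lost because their expansion keeps products of variables from different samples only when the indices are equal. For a counterexample take smooth kernels, independent standard normal errors, $m_1(x)=(x+\frac12)^2/2$, $m_2(x)=x^2/2$, $\eta<1/4$, and
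\[
n_1=n_2=N=n,\qquad b_s=n^{-0.17},\qquad h_s=n^{-0.18}.
\]
All assumptions of DDW hold. The limiting variance is $8\int R^2\int w$, whereas their formula gives $4\int R^2\int w$. Their assumptions also admit $b_s=n^{-1/5}$ and $h_s=n^{-1/8}$, for which the limit is degenerate.

(2) Under $H_0$, with equal sample sizes and bandwidths, their bias is $B_n^*(0)$. By \eqref{theirs}, their assumptions force $h^3/b^{7/2}=nb^{5/2}h^3/(nb^6)\to\infty$, so that $\lambda_n\ge b^{-1/6}$ eventually. They also assume $\sigma_s^2\ge1/C$. Hence the statistic centered as in DDW tends to $-\infty$ in probability for every bandwidth sequence they admit.

The bootstrap test recommended by DDW does not use either constant.
\end{remark}

\section{Appendix: Proofs}\label{sec4}

\subsection{Preliminaries}

Throughout, the assumptions of Theorem \ref{main} hold, $n$ is large, and bounds are uniform in all free variables. We write $X=O_*(a)$ if $\|X\|_p\le C_pa$ for every $p<\infty$. By the inequalities of H\"older and Minkowski, such bounds may be multiplied and integrated. Put
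\[
\nu=(nb^5)^{1/2}=b/\delta,\qquad\epsilon=\delta/h,\qquad\kappa=b/\ell=\min(1,\nu\epsilon),\qquad q=\lceil\log^2n\rceil .
\]
Here $\delta$ and $1/\nu$ are the sizes of the noise in $\hat m_s'$ and in its derivative. In the main case $h\le b$ we simply have $\kappa=1$ and $\ell=b$. Assumption \ref{A4} gives $n^{-1/4}\le b\le n^{-2/13}$, $\delta\le b^{1/2}$, $h\to0$, $Nh\to\infty$, $\kappa\ge b$, and
\begin{equation}\label{rates}
\epsilon\to0,\qquad\kappa\epsilon^2=o(b^{1/2}),\qquad b=o(\rho_n),\qquad\nu\Big(h+\frac1{Nh}\Big)=o(b^{1/2}).
\end{equation}

Let $d_n$ be the supremum of $|f_1-f_2|$ in \eqref{alt}, and extend $F_2$ by $0$ and $1$ to a Lipschitz function on $\mathbb R$. Integration from $a_0$ gives
\begin{equation}\label{shift}
F_2(t)=F_1(t)+c+O(d_n)
\end{equation}
for $a_0\le t\le\min(a_1,m_2'(1))$. If $m_2'(1)<a_1$, the choice $t=m_2'(1)$ shows that $a_1-m_2'(1)=O(d_n)$. So \eqref{shift} holds on all of $[a_0,a_1]$, and the interval $J=[a_0+\eta/2,\,a_1-\eta/2]$ lies in the ranges of $m_1'$ and $m_2'$, at distance at least $\eta/3$ from their endpoints.

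We first replace the errors by bounded, finitely dependent variables.

\begin{proposition}\label{P1}
There are centered variables $\tilde e_{i,s}$, bounded by $2n^{1/3}$ and depending only on $\zeta_{i-q},\dots,\zeta_i$, such that $\max_{i,s}|e_{i,s}-\tilde e_{i,s}|=O_p(1/n)$ and the sums
\[
S_s(\alpha,x)=\frac1{\sqrt{n_sb_s}}\sum_{i=1}^{n_s}\alpha\Big(\frac{i/n_s-x}{b_s}\Big)\tilde e_{i,s},\qquad\alpha\in\{K^\circ,\phi\},\quad x\in[b_s,1-b_s],
\]
have the following properties.
\begin{itemize}
\item[(i)] $\E[S_s(\phi,x)S_{s'}(\phi,x')]=\mathbf 1\{s=s'\}\,\sigma_s^2(x)R((x-x')/b_s)+O(qb)$.
\item[(ii)] $\E\exp(|S_s(\alpha,x)|/2)\le C$. In particular, $S_s(\alpha,x)=O_*(1)$.
\item[(iii)] Every joint cumulant of three or four of these sums is $o(b)$.
\end{itemize}
\end{proposition}

\begin{proof}
By Jensen's inequality and Assumption \ref{A1}(c), adding $\zeta_{i-j}$ to the conditioning variables changes $\E[G_s(u,\FF_i)\mid\zeta_{i-j+1},\dots,\zeta_i]$ by at most $C\chi^j$ in $L^4$. Summing these increments, this conditional expectation is within $O(\chi^j)$ of $G_s(u,\FF_i)$. It is independent of $\FF_{i-j}$, so the $j$th term of $\Lambda_{ss'}$ is $O(\chi^{|j|})$. With Assumption \ref{A1}(b) we obtain
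\begin{equation}\label{sig}
|\sigma_s^2(u)-\sigma_s^2(v)|\le C(j|u-v|+\chi^j)\qquad\text{for all }j\ge1 .
\end{equation}

Let $e'_{i,s}=\E[e_{i,s}\mid\zeta_{i-q},\dots,\zeta_i]$. Then $\|e_{i,s}-e'_{i,s}\|_4=O(\chi^q)$, which is smaller than any power of $1/n$. Let $\tilde e_{i,s}$ be $e'_{i,s}\mathbf 1\{|e'_{i,s}|\le n^{1/3}\}$ minus its mean. Since fourth moments are bounded, this mean is $O(1/n)$, the probability that any variable is truncated is $O(n^{-1/3})$, and $\|e_{i,s}-\tilde e_{i,s}\|_2=O(n^{-1/3})$. This proves the approximation. It also gives, for $n_s\le n_{s'}$ and $|j|\le q$,
\begin{equation}\label{lag}
\E[\tilde e_{i,s}\tilde e_{i+j,s'}]=\E[G_s(i/n_s,\FF_0)G_{s'}(i/n_{s'},\FF_j)]+O(n^{-1/3}).
\end{equation}
For $|j|>q$ the left side is zero. Note that each sum $S_s(\alpha,x)$ has $O(nb)$ nonzero weights, each of size $O((nb)^{-1/2})$.

(i) By symmetry assume $n_s\le n_{s'}$, and let $\beta_i$ and $\beta_i'$ be the weights of the two sums. Bounded variation gives $\sum_i|\beta'_{i+j}-\beta'_i|\le C|j|(nb)^{-1/2}$. By \eqref{lag} the covariance is therefore
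\[
\sum_i\beta_i\beta_i'\,\Lambda_{ss'}(i/n_s,i/n_{s'})+O\big(qn^{-1/3}+(nb)^{-1}\big),
\]
and the error term is $O(b)$. For $s\ne s'$ the sum vanishes. For $s=s'$, replacing $\sigma_s^2(i/n_s)$ by $\sigma_s^2(x)$ costs $O(qb)$ by \eqref{sig}, and the Riemann sum $\sum_i\beta_i\beta_i'$ equals $R((x-x')/b_s)+O(1/(nb))$.

(ii) Cut the sum into blocks of $q$ consecutive terms. Each block is centered and bounded by $Cqn^{1/3}(nb)^{-1/2}\le1$. By \eqref{lag}, the variances of the blocks add up to $O(1)$. The odd blocks are independent, and $e^y\le1+y+y^2$ for $|y|\le1$, so their sum $S'$ satisfies $\E e^{\pm S'}\le C$. The same holds for the even blocks, and the Cauchy--Schwarz inequality gives (ii).

(iii) A joint cumulant of three or four of the $\tilde e_{i,s}$ is bounded. By independence, it vanishes unless all indices $i$ are within $3q$ of each other. Multilinearity gives the bound $Cnb\,q^3(nb)^{-3/2}=Cq^3\delta b=o(b)$.
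\end{proof}

On $[b_s,1-b_s]$ define the signal and the noise in $\hat m_s'$ by
\[
\mu_s(x)=\frac1{b_s}\int K^\circ(v)\,m_s(x+b_sv)\,dv,\qquad\xi_s(x)=(n_sb_s^3)^{-1/2}S_s(K^\circ,x).
\]
The function $\xi_s$ is Lipschitz, with $\xi_s'(x)=-(n_sb_s^5)^{-1/2}S_s(\phi,x)$ almost everywhere. Hence
\begin{equation}\label{xi}
\xi_s(x)=O_*(\delta),\qquad\nu\xi_s'(x)=O_*(1).
\end{equation}
Integration by parts gives $\mu_s(x)=\int_{-1}^1H(v)m_s'(x+b_sv)\,dv$, where $H(v)=\int_v^1K^\circ$ has integral one. Thus $\mu_s=m_s'+O(b)$, $\mu_s'=m_s''+O(b)$, and $\mu_s'$ is Lipschitz with constant $C$. Put $\bar F_s=\mu_s^{-1}$ and $\bar f_s=\bar F_s'$. On the $\eta/4$-neighborhood of $J$ it follows that
\begin{equation}\label{fbar}
\bar F_s=F_s+O(b),\qquad\bar f_s=f_s+O(b),\qquad\bar f_s\text{ is Lipschitz with constant }C.
\end{equation}

\begin{proposition}\label{P2}
With suprema over $[b_s,1-b_s]$ and $\omega=\delta\log n+\ell+d_n$,
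\[
\sup|\hat m_s'-\mu_s-\xi_s|=O_p(\delta^2),\qquad\sup|\xi_s|=O_p(\delta\log n),\qquad|\hat a_0-a_0|+|\hat a_1-a_1|=O_p(\omega).
\]
\end{proposition}

\begin{proof}
Put $v_i=(i/n_s-x)/b_s$. For $j=0,1,2$ we have $(n_sb_s)^{-1}\sum_iv_i^jK(v_i)=\int v^jK(v)\,dv+O(1/(nb))$. By the normal equations, the weight of $Y_{i,s}$ in $\hat m_s'(x)$ is therefore $(n_sb_s^2)^{-1}K^\circ(v_i)+O(\delta^2/n)$. The second part contributes $O_p(\delta^2)$, because $\sum_i|Y_{i,s}|=O_p(n)$. In the first part, replacing $e_{i,s}$ by $\tilde e_{i,s}$ costs $O_p(1/(nb))$, and replacing the Riemann sum involving $m_s$ by $\mu_s(x)$ costs $O(1/(nb^2))$. This proves the first claim.

The Lipschitz constant of $\xi_s$ is at most $Cn^{1/3}b^{-2}\le Cn$. So the second claim follows from Proposition \ref{P1}(ii) and a union bound over a grid of mesh $n^{-2}$.

Together these give $\sup_{[0,1]}|\hat m_s'-m_s'|=O_p(\omega)$. Let $X$ be uniform on $[0,1]$, and let $X'$ be independent of $X$ with density $K_d$. For fixed data, $\hat f_2$ is the density of $\hat m_2'(\lceil NX\rceil/N)+h_2X'$. This variable is within $\sup|\hat m_2'-m_2'|+Ch$ of $m_2'(X)$, whose distribution function $F_2$ is Lipschitz. Hence $\sup|\hat F_2-F_2|=O_p(\omega)$ and $\tilde c=c+O_p(\omega)$. By \eqref{shift}, the Lipschitz function $F_2(m_1'(u))-u$ equals $c+O(d_n)$ on $[0,1-c]$. So the integrand in \eqref{chat} is $c+O_p(\omega)$ uniformly on $[0,1-\tilde c]$. Thus $\hat c=c+O_p(\omega)$, and the third claim follows.
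\end{proof}

We now apply identity \eqref{idea}. Let $k_s(y)=h_s^{-1}K_d(y/h_s)$. For $t\in J$ let $I_{s,t}=\{x:|\mu_s(x)-t|\le2h_s\}$, an interval of length $O(h)$ in the interior of $[b_s,1-b_s]$. Define
\begin{align*}
Z_s(t)&=-\nu\bar f_s(t)\int_{I_{s,t}}k_s(\mu_s+\xi_s-t)\,\xi_s'\,dx,\\
U_s(t)&=-\nu\bar f_s(t)\int_{I_{s,t}}k_s(\mu_s-t)\,\xi_s'\,dx,\qquad
Q_s(t)=-\nu\bar f_s(t)\int_{I_{s,t}}k_s'(\mu_s-t)\,\xi_s\xi_s'\,dx .
\end{align*}
The next result says that $Z_s$ is the normalized error of $\hat f_s$, and that $U_s$ and $Q_s$ are its linear and quadratic parts. We write $\|\cdot\|_J$ for the norm of $L^2(J)$.

\begin{proposition}\label{P3}\
\begin{itemize}
\item[(i)] $U_s=O_*(\kappa)$, \ $Z_s-U_s=O_*(\kappa\epsilon)$ \ and \ $Z_s-U_s-Q_s=O_*(\epsilon^2)$.
\item[(ii)] The remainder $D_s=\nu(\hat f_s-\bar f_s)-Z_s$ satisfies $\|D_s\|_J^2+\kappa\|D_s\|_J=o_p(b^{1/2})$.
\end{itemize}
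\end{proposition}

\begin{proof}
We drop the index $s$, which affects only constants. Put $\psi=k(\mu+\xi-t)$ and $\psi_0=k(\mu-t)$. Integrals in $x$ are over $I_t=[x_-,x_+]$. If $\mathcal K$ is the distribution function of $k$, the chain rule gives
\begin{equation}\label{key}
\int\psi\,(\mu'+\xi')\,dx=\mathcal K\big(2h+\xi(x_+)\big)-\mathcal K\big(-2h+\xi(x_-)\big).
\end{equation}
The right side equals $1$ if $|\xi(x_\pm)|\le h$. In all cases it differs from $1$ by at most $\{\xi(x_-)^2+\xi(x_+)^2\}/h^2=O_*(\epsilon^2)$.

(i) Let $\Delta=\psi-\psi_0-k'(\mu-t)\xi$. We claim that
\begin{equation}\label{taylor}
\psi-\psi_0=O_*(\epsilon/h),\qquad\int\|\Delta(x)\|_p\,dx\le C_p\epsilon^2 .
\end{equation}
The first bound holds because $k$ has Lipschitz constant $O(h^{-2})$. For bounded $K_d''$ the second is Taylor's formula. In general, the measure $|dk'|$ has mass $O(h^{-2})$, and
\[
|\Delta|\le|\xi|\int\mathbf 1\{|\mu-t-y|\le|\xi|\}\,|dk'|(y)\le|\xi|(\delta^2+\xi^2)\int\frac{|dk'|(y)}{\delta^2+(\mu-t-y)^2}.
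\]
The random factor is $O_*(\delta^3)$, and the deterministic factor integrates over $x$ to $O(\delta^{-1}h^{-2})$. This proves \eqref{taylor}.

By \eqref{xi} and \eqref{taylor}, all three bounds in (i) hold with $1$ in place of $\kappa$. It remains to prove the first two with $\nu\epsilon$ in place of $\kappa$. Integration by parts gives
\[
\int\psi_0\,\xi'\,dx=-\int k'(\mu-t)\,\xi\,\mu'\,dx=O_*(\epsilon).
\]
Since $\int\psi_0\mu'\,dx=1$, equations \eqref{key} and \eqref{taylor} then give
\[
\int\psi\,\xi'\,dx=-\int(\psi-\psi_0)\,\mu'\,dx+O_*(\epsilon^2)=\int\psi_0\,\xi'\,dx+O_*(\epsilon^2).
\]
Multiplying both displays by $-\nu\bar f(t)$ completes the proof of (i).

(ii) By Proposition \ref{P2}, the event $\sup(|\xi|+|\hat m'-\mu|)\le h$ has probability tending to one. On $I_t$ we have $\bar f(t)\mu'=1+O(h)$ and $0\le\psi\le C/h$. So on this event \eqref{key} yields
\[
\int\psi\,dx=\bar f(t)\int\psi\,\mu'\,dx+O(h)=\bar f(t)+Z(t)/\nu+O(h).
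\]
On the same event, only the $O(Nh)$ points $i/N\in I_t$ contribute to $\hat f(t)$. Replacing $\hat m'$ by $\mu+\xi$ at these points costs $O_p(\delta^2/h)$, uniformly in $t$. Since $\nu\delta^2/h=b\epsilon$, it follows from \eqref{rates} that
\[
\sup_J|D-\nu\mathcal E|=o_p(b^{1/2}),\qquad\text{where}\quad\mathcal E(t)=\frac1N\sum_{i/N\in I_t}\psi(i/N)-\int\psi\,dx .
\]
We bound the Riemann error $\mathcal E$ in two ways. First, $|\mathcal E|\le CN^{-1}(\sup\psi+\int|\psi'|\,dx)$, so that $\nu\mathcal E=O_*((\nu+1)/(Nh))$ by \eqref{xi}. Second, the same inequality for $\psi_0$ together with \eqref{taylor} gives $\nu\mathcal E=O_*(\nu/(Nh)+\nu\epsilon)$. Hence, by \eqref{rates},
\[
\|D\|_J=o_p(b^{1/2})+O_p(\theta),\qquad\theta=\min\{1/(Nh),\,\nu\epsilon\}\le\kappa .
\]
Finally, $\theta^2\le\theta\kappa\le\nu\epsilon/(Nh)=o(b^{1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

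Put $Z=Z_1-Z_2$, and define $U$, $Q$ and $D$ likewise. By \eqref{alt}, \eqref{rates} and \eqref{fbar}, the function $g_n=(\bar f_1-\bar f_2)/\rho_n$ equals $g+o(1)$ uniformly on $J$. Since $\nu\rho_n=b^{1/4}$, we have on $J$
\[
\nu(\hat f_1-\hat f_2)=M+D,\qquad\text{where}\quad M=b^{1/4}g_n+Z .
\]
Let $\tilde T_n=b^{-1/2}\int M^2w$. The theorem follows from the bound on $V_n$, obtained in \eqref{gam} below, and the two assertions
\begin{align}
&\tilde T_n-B_n(g)\Rightarrow\mathcal N(0,V)\quad\text{if }V_n\to V,\label{s1}\\
&nb^{9/2}\,T_{n_1,n_2}-\tilde T_n=o_p(1).\label{s2}
\end{align}

\subsubsection{Proof of \eqref{s1}}

\paragraph{Covariance of the linear part.} We show that for $t,t'\in J$,
\begin{equation}\label{cov}
\E[U(t)U(t')]=\Gamma_n\big(t,(t-t')/b\big)+O(qb).
\end{equation}
In $U_s(t)$ and $U_s(t')$ substitute $x=\bar F_s(y)$ and $x'=\bar F_s(y')$, where $y=t+h_sv$ and $y'=t'+h_sv'$. By Proposition \ref{P1}(i), the covariances between different samples are $O(qb)$, and up to the same error $\E[U_s(t)U_s(t')]$ equals
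\[
\frac{nb^5}{n_sb_s^5}\iint\Big[\bar f_s(t)\bar f_s(t')\bar f_s(y)\bar f_s(y')\,\sigma_s^2(\bar F_s(y))\,R\Big(\frac{\bar F_s(y)-\bar F_s(y')}{b_s}\Big)\Big]K_d(v)K_d(v')\,dv\,dv' .
\]
Replacing the bracket by $f_s(t)^4\sigma_s^2(F_s(t))R(f_s(t)(y-y')/b_s)$ gives the $s$th term of $\Gamma_n$. Both versions of the bracket vanish unless $|y-y'|\le Cb$. This confines $(v,v')\in[-1,1]^2$ to a set of measure $O(\kappa)$, on which $t'$, $y$ and $y'$ are within $O(\ell)$ of $t$. On that set the two versions differ by $O(q\ell)$, by \eqref{sig}, \eqref{fbar} and the Lipschitz continuity of $R$. As $\kappa\ell=b$, this proves \eqref{cov}. The same support consideration gives
\begin{equation}\label{gam}
|\Gamma_n(t,z)|\le C\kappa\,\mathbf 1\{|bz|\le C\ell\},\qquad\int\Gamma_n(t,z)^2dz=O(\kappa),\qquad V_n=O(\kappa).
\end{equation}

\paragraph{A bound on cumulants.} The variable $Z(t)$ depends only on those $\zeta_i$ for which $|i-n_sF_s(t)|\le Cn\ell$ for $s=1$ or $s=2$. Call $t,t'\in J$ \emph{neighbors} if $|n_sF_s(t)-n_{s'}F_{s'}(t')|\le C_0n\ell$ for some $s,s'$, where $C_0$ is a large constant. Points that are not neighbors use disjoint sets of the $\zeta_i$. Since $f_s\ge1/C$, the neighbors of a given point form a set of measure $O(\ell)$.

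Let $X(t)$ be $g_n(t)Z(t)w(t)$ or $Z(t)^2w(t)$. The joint cumulant of $X(t_1),\dots,X(t_p)$ vanishes if these variables split into two independent groups. So it vanishes unless the neighbor graph on $t_1,\dots,t_p$ is connected. Summing over spanning trees shows that the connected $p$-tuples have measure at most $C_p\ell^{p-1}$. By multilinearity and H\"older's inequality,
\begin{equation}\label{cum}
\Big|\cum_p\Big(\int X(t)\,dt\Big)\Big|\le C_p\,\ell^{p-1}\sup_t\|X(t)\|_p^p .
\end{equation}

Now expand
\[
\tilde T_n=\int g_n^2w+2b^{-1/4}\int g_nZw+W,\qquad W=b^{-1/2}\int Z^2w .
\]
The first term is $\int g^2w+o(1)$. By Proposition \ref{P3}(i), $Z=O_*(\kappa)$ and $\E Z=\E(Z-U)=O(\kappa\epsilon)=o(b^{1/4})$. So the second term has mean $o(1)$, and by \eqref{cum} its variance is $O(b^{-1/2}\ell\kappa^2)=O(b^{1/2})$. It is therefore negligible. For the third term, \eqref{cum} gives
\begin{equation}\label{high}
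\cum_p(W)=O\big(b^{-p/2}\ell^{p-1}\kappa^{2p}\big)=O(b^{p/2-1})=o(1),\qquad p\ge3 .
\end{equation}
It remains to find the mean and the variance of $W$.

\paragraph{The mean of $W$.} We have $Z^2-U^2=2UQ+2U(Z-U-Q)+(Z-U)^2$. The sums $S_s(\alpha,x)$ are centered, so their third moments are cumulants. The expectation $\E[UQ]$ is an integral of such moments against a signed measure of total variation $O(\epsilon)$. It is therefore $o(b)$ by Proposition \ref{P1}(iii). By Proposition \ref{P3}(i), the other two terms are $O_*(\kappa\epsilon^2)$. With \eqref{rates} and \eqref{cov} we get $\E Z(t)^2=\Gamma_n(t,0)+o(b^{1/2})$, and so
\begin{equation}\label{mean}
\E W=B_n(0)+o(1).
\end{equation}

\paragraph{The variance of $W$.} By Proposition \ref{P3}(i), $U^2=O_*(\kappa^2)$ and $Z^2-U^2=O_*(\kappa^2\epsilon)$. Since $U$ is centered,
\begin{align*}
\Cov\big(Z(t)^2,Z(t')^2\big)&=2\big(\E[U(t)U(t')]\big)^2+\cum\big(U(t),U(t),U(t'),U(t')\big)+O(\kappa^4\epsilon)\\
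&=2\,\Gamma_n\big(t,(t-t')/b\big)^2+o(\kappa).
\end{align*}
The second line uses \eqref{cov}, \eqref{gam}, Proposition \ref{P1}(iii) and $b\le\kappa$. If $t$ and $t'$ are not neighbors, both the covariance and the term $\Gamma_n$ vanish. The pairs of neighbors have measure $O(\ell)=O(b/\kappa)$. Hence
\begin{equation}\label{var}
\Var W=2\iint\Gamma_n(t,z)^2\,w(t)\,w(t-bz)\,dz\,dt+o(1)=V_n+o(1).
\end{equation}
The last step holds because, by \eqref{gam}, the factor $w(t-bz)$ matters only for $t$ within $O(\ell)$ of a jump of $w$.

By \eqref{high}, \eqref{mean} and \eqref{var}, every cumulant of $W-B_n(0)$ converges to the corresponding cumulant of $\mathcal N(0,V)$. The method of moments gives \eqref{s1}.

\subsubsection{Proof of \eqref{s2}}

Since $\omega\to0$, Proposition \ref{P2} shows that $\hat w$ is supported in $J$ with probability tending to one. On this event $nb^{9/2}T_{n_1,n_2}=b^{-1/2}\int(M+D)^2\hat w$, and so
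\[
\big|nb^{9/2}T_{n_1,n_2}-\tilde T_n\big|\le b^{-1/2}\big(\|D\|_J^2+2\|D\|_J\|M\|_J\big)+b^{-1/2}\int_JM^2\,|\hat w-w| .
\]
We have $M(t)=O_*(b^{1/4}+\kappa)$, so the first term is $o_p(1)$ by Proposition \ref{P3}(ii).

For the second term, let $A$ be a large constant. By Proposition \ref{P2}, with probability as close to one as we wish, $\hat w=w$ outside two deterministic intervals of length $A\omega$. Markov's inequality, applied to the integral of $M^2$ over these intervals, shows that the second term is $O_p(\omega+b^{-1/2}\kappa^2\omega)$. This is $o_p(1)$, because
\[
\delta\log n=o(b^{1/2}),\qquad\kappa^2\ell\le b,\qquad\kappa^2d_n\le C\kappa\,\nu\epsilon\,\rho_n=C\kappa\epsilon\,b^{1/4}=o(b^{1/2}).
\]
This proves \eqref{s2} and Theorem \ref{main}.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

(i) Let $h=o(b)$. By \eqref{alt}, \eqref{shift}, \eqref{sig} and the Lipschitz continuity of $R$,
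\[
\Gamma_n(t,z)=f_1(t)^4\Big\{\sigma_1^2(F_1(t))\,R(f_1(t)z)+\frac{r_2^5}{c_2}\,\sigma_2^2(F_1(t)+c)\,R(r_2f_1(t)z)\Big\}+o(1)
\]
uniformly, and both $\Gamma_n$ and the main term vanish for $|z|>C$. Square, integrate, and substitute $z\mapsto z/f_1(t)$ and $t=m_1'(u)$.

(ii) The substitution $t=m_s'(u)$ shows that $B_n^*(g)-B_n(g)$ equals
\[
b^{-1/2}\sum_{s=1}^2\frac{nb^5}{n_sb_s^5}\iint\sigma_s^2(F_s(t))f_s(t)^4\Big\{R(0)-R\Big(\frac{f_s(t)h_sv}{b_s}\Big)\Big\}(K_d*K_d)(v)\,w(t)\,dv\,dt .
\]
Here $R(0)-R(y)=\frac12\|\phi(\cdot+y)-\phi\|_{L^2}^2\ge0$. If $K'$ is Lipschitz, so is $\phi$, and this quantity is at most $C\min(1,y^2)$. For the lower bound let $y\ne0$ and $j=\lceil2/|y|\rceil$. The supports of $\phi$ and $\phi(\cdot+jy)$ do not overlap, so the triangle inequality gives $\sqrt2\,\|\phi\|_{L^2}\le j\,\|\phi(\cdot+y)-\phi\|_{L^2}$. Hence $R(0)-R(y)\ge\min(1,y^2)/C$. Inserting the two bounds proves (ii).\hfill$\Box$

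\end{document}
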